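# Beyond Accelerated Rates: The Iterates of Alternating Linear Minimizations Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating linear minimizations (`ALM`) replaces the two projections of von Neumann's algorithm by two Frank-Wolfe steps. Kim (2023) derived accelerated rates for its primal gap and left open the case of several pairs of points with minimal distance. We show that, in this case, bounds on the gap cannot be upgraded to convergence of the iterates. Our oracles return vertices and break ties arbitrarily. In every dimension $d\ge2$, there is an open set of pairs of overlapping polytopes on which `ALM` fails to converge from every starting point. This holds for all step-sizes $\eta_t$ that vanish, are not summable, and have consecutive ratios tending to one. The gap is $\mathcal O(\eta_t^2)$, yet the iterates keep crossing almost the whole intersection. For the step-sizes $\frac{\ell}{\nu t+\ell}$ with $\ell\ge2$ and $\nu\in\,]0,1]$, two intervals already suffice. For line-search, we give two triangles in $\mathbb R^3$ and an open set of starting points for which the gap is $\Theta(1/t)$ and the accumulation points form a segment.

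## 1 Introduction

We consider the problem

$$\text{Find}\quad \mathbf x\in\mathcal P\cap\mathcal Q$$

for nonempty compact convex sets $\mathcal P,\mathcal Q\subseteq\mathbb R^d$ or, if they are disjoint, the problem of finding a closest pair of points. The iterates of von Neumann's alternating projections always converge to such a pair, even if there are many (Cheney and Goldstein, 1959). Braun et al. (2023) proposed a counterpart that only needs a linear minimization oracle (`LMO`) for each set. It is the cyclic block conditional gradient method of Beck et al. (2015) applied to $f(\mathbf x,\mathbf y)=\frac12\|\mathbf x-\mathbf y\|_2^2$.

**Algorithm 1:** Alternating linear minimizations (`ALM`)

> **Input:** $\mathbf x_0\in\mathcal P$, $\mathbf y_0\in\mathcal Q$, step-sizes $\eta_{t,\mathcal P},\eta_{t,\mathcal Q}\in[0,1]$.
>
> **for** $t=0,1,\dots$ **do**
> $\quad\mathbf u_t\in\arg\min_{\mathbf u\in\mathcal P}\langle\mathbf x_t-\mathbf y_t,\mathbf u\rangle$
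> $\quad\mathbf x_{t+1}\leftarrow\mathbf x_t+\eta_{t,\mathcal P}(\mathbf u_t-\mathbf x_t)$
> $\quad\mathbf v_t\in\arg\min_{\mathbf v\in\mathcal Q}\langle\mathbf y_t-\mathbf x_{t+1},\mathbf v\rangle$
> $\quad\mathbf y_{t+1}\leftarrow\mathbf y_t+\eta_{t,\mathcal Q}(\mathbf v_t-\mathbf y_t)$
> **end**

The primal gap of `ALM` is $\mathcal O(1/t)$ for the standard step-size rules. Building on Wirth et al. (2023), Kim (2023) studied faster rates for the open-loop step-sizes $\frac{\ell}{\nu t+\ell}$, where $\ell\in\mathbb N_{\ge2}$ and $\nu\in\,]0,1]$. That work concentrates on instances with a unique closest pair, and its final section lists non-unique pairs and intersecting polytopes as open. If the pair is unique, a vanishing gap forces the iterates to converge. Otherwise it does not, and one may ask whether `ALM` inherits the convergence of alternating projections. We know of no earlier answer.

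The closest earlier work is that of Bolte et al. (2022), who showed that the iterates of the Frank-Wolfe algorithm (`FW`) may not converge. Their objectives are built with the interpolation technique of Bolte and Pauwels (2022) and are fitted to the step-size rule. This freedom is absent for `ALM`, whose objective is one fixed quadratic. Recent lower bounds for `LMO`-based methods (Halbey et al., 2026; Pokutta, 2026) concern function values rather than convergence of the iterates.

### 1.1 Contributions

We answer the question in the negative for both kinds of step-size rule in Kim (2023). All examples assume that the oracles return vertices. Table 1 gives an overview.

1. For $d\ge2$, we construct an open set of pairs of polytopes on which `ALM` does not converge, for any starting point and any regular open-loop rule (Definition 2.1). The failure therefore survives perturbations of the sets. The accumulation points can span any prescribed fraction below one of the diameter of $\mathcal P\cap\mathcal Q$.

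2. For the step-sizes $\frac{\ell}{\nu t+\ell}$, we show that `ALM` does not converge on $\mathcal P=[1,2]$ and $\mathcal Q=[0,6]$, from any starting point. Here `FW` on $\mathcal P\times\mathcal Q$ converges, so alternation is the cause.

3. For line-search, we determine the accumulation points on two explicit triangles, for an open set of starting points. They fill half of the common segment.

**Table 1:** Behavior of `ALM`. Proposition 3.2 adapts a classical argument and is included for comparison.

| References | Regions $\mathcal P,\mathcal Q$ | Starting points | Step-size rule | Rate | Iterates |
|---|---|---|---|---|---|
| Proposition 3.2 | $\mathbf 0\in\operatorname{int}(\mathcal P-\mathcal Q)$ | all | line-search | linear | converge |
| Theorem 4.1 | two intervals | all | $\frac{\ell}{\nu t+\ell}$ | $\mathcal O(1/t^2)$ | do not converge |
| Theorem 4.6 | open set of polytope pairs | all | regular | $\mathcal O(\eta_t^2)$ | do not converge |
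| Theorem 5.3 | two triangles in $\mathbb R^3$ | open set | line-search | $\Theta(1/t)$ | do not converge |

### 1.2 Outline

Section 2 fixes the notation. Section 3 bounds the primal gap for overlapping sets. Sections 4 and 5 contain the examples for open-loop step-sizes and for line-search, respectively. Section 6 discusses what remains open.

## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, let $e^{(i)}$ be the $i$th unit vector, and let $h_t=f(\mathbf x_t,\mathbf y_t)-\min_{\mathcal P\times\mathcal Q}f$ be the primal gap. We write $A=B\pm\delta$ for $|A-B|\le\delta$. A statement holds for *late* $t$ if it holds for all sufficiently large $t$.

On a polytope, the `LMO` returns a minimizing vertex, and ties may be broken in any way. *Line-search* chooses each step-size to minimize $f$ exactly over $[0,1]$.

**Definition 2.1 (Regular step-sizes)** *Let $\eta_{t,\mathcal P},\eta_{t,\mathcal Q}\in\,]0,1]$ and write $\eta_t=\eta_{t,\mathcal P}$. We call the step-sizes regular if*

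$$\eta_t\to0,\qquad\sum_t\eta_t=\infty,\qquad\frac{\eta_{t+1}}{\eta_t}\to1,\qquad\frac{\eta_{t,\mathcal Q}}{\eta_t}\to1.$$

Examples are $\frac{\ell}{\nu t+\ell}$ for any $\ell,\nu>0$ and $(t+1)^{-a}$ for $a\in\,]0,1]$, used in both blocks. Here $\nu$ is only a parameter of the step-size, and we make no assumption on the dual gap.

## 3 Alternating linear minimizations on overlapping sets

In this section, $\mathcal P-\mathcal Q$ contains the ball of radius $r>0$ around the origin, $D$ is the diameter of $\mathcal P\cup\mathcal Q$, and $\mathbf z_t=\mathbf x_t-\mathbf y_t$. The first lemma adapts the boundedness argument for herding weights (Chen et al., 2010; Bach et al., 2012).

**Lemma 3.1** *Let $W=22D^2/r+4D$. Then, for the iterates of Algorithm 1 with regular step-sizes, it holds that $\|\mathbf z_t\|\le W\eta_t$ for late $t$. In particular, $h_t=\mathcal O(\eta_t^2)$.*

**Proof** Since $\|\mathbf x_{t+1}-\mathbf x_t\|\le\eta_tD$, optimality of $\mathbf u_t$ and $\mathbf v_t$ gives $\langle\mathbf z_t,\mathbf u_t-\mathbf v_t\rangle\le-r\|\mathbf z_t\|+\eta_tD^2$. Moreover,

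$$\mathbf z_{t+1}-\mathbf z_t=\eta_t(\mathbf u_t-\mathbf v_t-\mathbf z_t)+(\eta_t-\eta_{t,\mathcal Q})(\mathbf v_t-\mathbf y_t).\tag{1}$$

For late $t$, the last term has norm at most $r\eta_t/2$, and $\|\mathbf z_{t+1}-\mathbf z_t\|\le3D\eta_t$. Hence,

$$\|\mathbf z_{t+1}\|^2\le\|\mathbf z_t\|^2-r\eta_t\|\mathbf z_t\|+11D^2\eta_t^2.$$

If $\|\mathbf z_t\|\ge(W-4D)\eta_t$, this yields $\|\mathbf z_{t+1}\|\le\|\mathbf z_t\|-r\eta_t/4$. As $\sum_t\eta_t=\infty$, we have $\|\mathbf z_t\|<(W-4D)\eta_t$ infinitely often. Finally, for late $t$, the bound $\|\mathbf z_t\|\le W\eta_t$ implies $\|\mathbf z_{t+1}\|\le\max\{W-r/4,W-D\}\eta_t\le W\eta_{t+1}$. ■

The next argument follows Guélat and Marcotte (1986) and Beck and Teboulle (2004).

**Proposition 3.2** *For the iterates of Algorithm 1 with line-search, it holds that $h_{t+1}\le(1-\frac{r^2}{9D^2})h_t$, and both $\mathbf x_t$ and $\mathbf y_t$ converge.*

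**Proof** Let $\Gamma=\sqrt{2(h_t-h_{t+1})}$. A line-search with `FW` gap $g\le D^2$ decreases $f$ by at least $g^2/(2D^2)$, and by at least half the squared length of the step. Thus, both steps of iteration $t$ have length at most $\Gamma$ and gap at most $D\Gamma$. Replacing $\mathbf x_{t+1}$ by $\mathbf x_t$ changes the gap of the second block by at most $D\Gamma$. The two block gaps at $(\mathbf x_t,\mathbf y_t)$ sum to at least $r\|\mathbf z_t\|$, so $r\sqrt{2h_t}\le3D\Gamma$. This proves the rate, and the lengths of the steps are summable. ■

## 4 Non-convergence of `ALM` with open-loop step-sizes

By Lemma 3.1, the rescaled difference $\mathbf z_t/\eta_t$ stays bounded. It changes by order one in each iteration, whereas $\mathbf x_t$ changes by order $\eta_t$. Both examples exploit this separation of time scales.

### 4.1 $\mathcal P$ and $\mathcal Q$ are intervals

Note that $\frac{\ell}{\nu t+\ell}=\frac{\lambda}{t+\lambda}$ for $\lambda=\ell/\nu$.

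**Theorem 4.1** *Let $\mathcal P=[1,2]$, let $\mathcal Q=[0,6]$, and let $\eta_{t,\mathcal P}=\eta_{t,\mathcal Q}=\frac{\lambda}{t+\lambda}$ for some real $\lambda>1$. Then, for every starting point, the iterates of Algorithm 1 satisfy $h_t=\mathcal O(1/t^2)$, but $x_t$ does not converge.*

**Proof** Lemma 3.1 gives the rate and shows that $w_t=(x_t-y_t)/\eta_{t-1}$ is bounded. By (1),

$$w_{t+1}=(1-\kappa_t)w_t+u_t-v_t,\qquad\kappa_t=\frac{\lambda-1}{t+\lambda-1}.$$

Suppose that $x_t\to x^*\in[1,2]$. We have $u_t=1$ if $w_t>0$ and $u_t=2$ if $w_t<0$. Call iteration $t$ a *drop* if $v_t=6$. Since $(x_{t+1}-y_t)/\eta_t=w_t+u_t-x^*+o(1)$, a drop implies $w_t+u_t\ge x^*-o(1)$, and a non-drop implies $w_t+u_t\le x^*+o(1)$. Both occur infinitely often, because $w_t$ is bounded.

*Cycles.* In this paragraph, all relations hold up to $o(1)$. After a non-drop, we have $w\le x^*$, and hence $w+u\le x^*+1$. A drop that follows a non-drop therefore lands in $[x^*-6,x^*-5]$. It is followed by two non-drops with $u=2$, which lead to a value

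$$\omega\in[x^*-2,\,x^*-1].$$

Thus, late iterations split into cycles that end with a drop. In each cycle, $w$ takes the values $\omega-4,\omega-2,\omega$, and then at most two further values, each at most $x^*\le2$. Two further values require $\omega+2\le x^*$, so $\omega\le0$. In all cases, the values of $w$ in a cycle sum to at most $-1$.

*Phase.* Let $\varphi_t=w_t-\sum_{s<t}(u_s-v_s)$. Then $\varphi_t\equiv w_t\pmod1$ and $\varphi_{t+1}-\varphi_t=-\kappa_tw_t=\mathcal O(\eta_t)$. Each cycle increases $\varphi_t$ by at least $(1-o(1))\kappa_t$, so $\varphi_t\to\infty$.

Fix a closed interval $J\subset\,]x^*-2,x^*-1[$ of positive length. The phase crosses $N+J$ for every large integer $N$. Hence, there are $c>0$ and arbitrarily late windows of complete cycles in which $\omega\in J$ and over which $\sum\eta_t\ge c$. We distinguish between two cases.

1. If $x^*<2$, choose $J\subset\,]x^*-2,0[$. At $\omega$, we then have $u=2$ and a drop. So $u_t=2$ throughout each window, and $x_t$ increases by at least $c(2-x^*)-o(1)$.
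2. If $x^*=2$, choose $J=[\frac13,\frac23]$. Every cycle has length at most five and contains a step with $u=1$. So $x_t$ decreases by at least $c/5-o(1)$ over each window.

Both cases contradict the convergence of $x_t$. ■

**Remark 4.2** While $x_t\ne y_t$, `FW` on $[1,2]\times[0,6]$ uses only the vertices $(1,6)$ and $(2,0)$. The segment between them contains the single solution $(\frac{12}7,\frac{12}7)$. Thus, `FW` with the same step-sizes, stopped if it hits a solution, converges.

Theorem 4.1 also applies to the two Euclidean balls in $\mathbb R^d$ that have these intervals as diameters, provided the run starts on their axis and a zero gradient is answered by an endpoint. Hence, the strong convexity assumed in Kim (2023, Theorem 5.5) does not imply convergence of the iterates.

### 4.2 $\mathcal P$ and $\mathcal Q$ are polytopes with overlapping interiors

The previous proof uses that the endpoints are integers. We now give an example that depends neither on arithmetic nor on the particular step-size rule.

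**Example 4.3 (Two truncated strips)** Let $d\ge2$ and $L\ge50$. Truncate the strip

$$\mathcal S=\{\mathbf z\in\mathbb R^d\mid-9\le z_1-z_2\le1,\ |z_i|\le1\text{ for }i\ge3\}$$

in two ways:

$$\bar{\mathcal P}=\{\mathbf z\in\mathcal S\mid|z_2|\le L\},\qquad\bar{\mathcal Q}=\{\mathbf z\in\mathcal S\mid|z_1|\le L\}.$$

For $d=2$, these are parallelograms. The first two coordinates of their vertices are, respectively,

$$(\sigma L+p,\ \sigma L)\quad\text{and}\quad(\tau L,\ \tau L+q),\qquad\sigma,\tau\in\{-1,1\},\ p\in\{1,-9\},\ q\in\{-1,9\}.\tag{2}$$

A pair of polytopes $(\mathcal P,\mathcal Q)$ is an *$\epsilon$-perturbation* if their vertex sets are within Hausdorff distance $\epsilon$ of those of $\bar{\mathcal P}$ and $\bar{\mathcal Q}$, respectively.

The mechanism is hysteresis. When $\mathbf x_t$ is far from both ends of the strip, the oracles can keep answering at the upper end, and they can equally keep answering at the lower end. Each regime breaks down only when $\mathbf x_t$ is close to its end, and then the other regime takes over.

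For a run on an $\epsilon$-perturbation, let $\sigma_t,p_t$ and $\tau_t,q_t$ be the labels in (2) of the vertices $\bar{\mathbf u}_t$ and $\bar{\mathbf v}_t$ nearest to $\mathbf u_t$ and $\mathbf v_t$. Let $(\xi_t,\zeta_t)$ be the first two coordinates of $\mathbf x_t$, and define

$$\mathbf n_t=(\mathbf y_t-\mathbf x_t)/\eta_t,\qquad a_t=n_{t,1},\qquad m_t=n_{t,2}+\zeta_t.$$

**Lemma 4.4 (Rescaled dynamics)** *Let $\delta=1/100$. There is $\epsilon>0$, depending only on $d$ and $L$, with the following property. For every run of Algorithm 1 with regular step-sizes on an $\epsilon$-perturbation, $a_t$ and $m_t$ are bounded, and for late $t$ it holds that*

$$p_t=1\Rightarrow a_t\ge-\delta,\qquad p_t=-9\Rightarrow a_t\le\delta,\tag{3}$$

$$q_t=-1\Rightarrow m_t\ge\sigma_tL-\delta,\qquad q_t=9\Rightarrow m_t\le\sigma_tL+\delta,\tag{4}$$

$$\sigma_t(a_t+m_t-\zeta_t)\ge-\delta,\tag{5}$$

$$\tau_t(2\sigma_tL+p_t-\xi_t-a_t-m_t)\ge-\delta,\tag{6}$$

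$$a_{t+1}=a_t-p_t+(\tau_t-\sigma_t)L\pm\delta,\qquad m_{t+1}=m_t+q_t+(\tau_t-\sigma_t)L\pm\delta,\tag{7}$$

$$|\xi_t|,|\zeta_t|\le L+\delta,\qquad-9-\delta\le\xi_t-\zeta_t\le1+\delta,\qquad\max_{1\le j\le4}|\xi_{t+j}-\xi_t|\le\delta.\tag{8}$$

*Moreover:*

*(i) if $\tau_t=\tau$ for late $t$, then $\xi_t=\tau L\pm\delta$ for late $t$;*

*(ii) if $\tau_t=\sigma_t$ for late $t$, then $\xi_t=\zeta_t\pm\delta$ for late $t$.*

**Proof** For $\epsilon\le1/5$, both polytopes contain the ball of radius $1/2$ around the origin. By Lemma 3.1, $\|\mathbf n_t\|$ is eventually bounded by a constant that depends only on $d$ and $L$. The same is true for

$$\mathbf n_t'=(\mathbf x_{t+1}-\mathbf y_t)/\eta_t=\mathbf u_t-\mathbf x_t-\mathbf n_t,$$

whose first two coordinates are $\sigma_tL+p_t-\xi_t-a_t\pm\epsilon$ and $\sigma_tL-m_t\pm\epsilon$.

The vertex $\bar{\mathbf u}_t$ maximizes $\langle\mathbf n_t,\cdot\rangle$ over $\bar{\mathcal P}$ up to an error of $2\epsilon\|\mathbf n_t\|$. Comparing it with the vertex obtained by changing the label $p$, or the label $\sigma$, gives (3) and (5). The same comparison for $\bar{\mathbf v}_t$ and $\mathbf n_t'$ gives (4) and (6). By (1), $\mathbf n_{t+1}=\mathbf n_t+\mathbf v_t-\mathbf u_t+o(1)$, which gives (7). The bounds (8) follow from $\mathbf x_t\in\mathcal P$, $\mathbf y_t\in\mathcal Q$, $\mathbf x_t-\mathbf y_t\to\mathbf 0$, and $\eta_t\to0$. Every error is at most $C\epsilon+o(1)$ with $C=C(d,L)$, so it is at most $\delta$ for small $\epsilon$ and late $t$.

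For (i), let $E_t=y_{t,1}-\tau L$, and for (ii), let $E_t=y_{t,1}-\zeta_t$. In both cases, $E_{t+1}=(1-\eta_t)E_t\pm(2\epsilon+o(1))\eta_t$. Hence, $\limsup|E_t|\le2\epsilon$, and the claims follow from $y_{t,1}-\xi_t\to0$. ■

**Lemma 4.5** *In the setting of Lemma 4.4, it holds that $\xi_t<-L+22$ for infinitely many $t$.*

**Proof** Suppose that $\xi_t\ge-L+22$ for late $t$. By (8), $\zeta_t\ge-L+21-\delta$. By (i), $\tau_t$ is not eventually equal to $-1$. We call $(\sigma_t,\tau_t)$ the *type* of iteration $t$ and write $S_t=a_t+m_t$. All times below are late.

*Step 1: type $(-,+)$ eventually disappears.* Let iteration $t+1$ have this type. By (6),

$$S_{t+1}\le-2L+p_{t+1}-\xi_{t+1}+\delta\le-L-21+\delta.\tag{9}$$

If iteration $t$ has type $(+,+)$, then (5) and (7) give $S_{t+1}\ge\zeta_t-2-3\delta$, which contradicts (9).

If $\tau_t=-1$, then (6) and (7) give $S_{t+1}\ge-2L-\xi_t+q_t-3\delta$. With the first inequality in (9), we obtain $q_t\le p_{t+1}+5\delta$, that is, $q_t=-1$ and $p_{t+1}=1$. Now (3), (4), and (7) give $a_{t+1}\ge-\delta$ and $m_{t+1}\ge-L-1-2\delta$, which again contradicts (9).

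Thus, iteration $t$ also has type $(-,+)$. If this type occurred infinitely often, all late iterations would have it, and $a_t\to\infty$ by (7). This is impossible.

*Step 2: type $(+,-)$ eventually disappears.* We now have $\tau_t\le\sigma_t$. By (3), (4), and (7),

$$a_{t+1}\le\max\{a_t-1+\delta,\ 9+2\delta\},$$

$$m_{t+1}\le\max\{m_t-1+\delta,\ \sigma_tL+9+2\delta\}+(\tau_t-\sigma_t)L.\tag{10}$$

Hence, $a_t\le10$ and $m_t\le L+10$ for late $t$.

Suppose that $m_t\le-L+10$ at some late time. Then $S_t-\zeta_t\le-1+\delta$, so $\sigma_t=-1$ by (5), and therefore $\tau_t=-1$. By (10), $m_{t+1}\le-L+10$. By induction, $\tau_t=-1$ forever, which we have excluded. But by (10), an iteration of type $(+,-)$ would produce $m_{t+1}\le-L+10$. Thus, $\tau_t=\sigma_t$ for late $t$.

*Step 3: a forbidden state.* Let $b_t=m_t-L$ and $\Delta_t=L-\xi_t\ge-\delta$. By (ii), the inequalities (5) and (6) yield

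$$\sigma_t(a_t+b_t+\Delta_t)\ge-2\delta,\qquad\sigma_t=1\ \Rightarrow\ a_t-p_t+b_t\le\Delta_t+\delta.\tag{11}$$

We claim that no late $t$ satisfies

$$p_t=1,\qquad a_t\le\tfrac52,\qquad b_t\ge\Delta_t-\tfrac52.\tag{12}$$

Suppose that (12) holds. By (3) and (7), there is a first $j\in\{1,2,3\}$ with $p_{t+j}=-9$. At time $s=t+j+1$, we have

$$a_s\ge8-3\delta,\qquad b_s\ge b_t-4-4\delta\ge\Delta_s-\tfrac{13}2-5\delta.$$

So $a_s+b_s+\Delta_s>2\delta$, and $\sigma_s=1$ by (11). However, $a_s-p_s+b_s\ge\Delta_s+\frac12-8\delta$, which contradicts the second part of (11).

*Step 4: conclusion.* Suppose that $\sigma_t=1$ and $\sigma_{t+1}=-1$. By (7), (8), and (11), we have $q_t-p_t\le7\delta$, so $p_t=1$ and $q_t=-1$. Then $a_t,b_t\ge-\delta$ and $a_t+b_t+\Delta_t\le2+5\delta$. This implies (12), so no such $t$ exists.

Hence, $\sigma_t=\tau_t$ is eventually constant, and thus equal to $1$. By (i), $\Delta_t\le\delta$, and by (4) and (7), $b_t\ge-1-2\delta$ for late $t$. Since $a_t$ is bounded, there are infinitely many $t$ with $p_t=1$ and $p_{t+1}=-9$. They satisfy $a_t\le1+2\delta$, and hence (12). This is the final contradiction. ■

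**Theorem 4.6** *Let $d\ge2$ and $L\ge50$. There is $\epsilon>0$ such that the following holds for every $\epsilon$-perturbation $(\mathcal P,\mathcal Q)$ of Example 4.3, every starting point, and all regular step-sizes. The iterates of Algorithm 1 satisfy $h_t=\mathcal O(\eta_t^2)$, and the first two coordinates of $\mathbf x_t$ come within distance $40$ of each of the points $(-L,-L)$ and $(L,L)$ infinitely often. In particular, $\mathbf x_t$ does not converge.*

**Proof** The rate is Lemma 3.1. By Lemma 4.5 and (8), the point $(\xi_t,\zeta_t)$ is infinitely often within distance $39$ of $(-L,-L)$.

The orthogonal map $R\mathbf z=(-z_2,-z_1,z_3,\dots,z_d)$ exchanges $\bar{\mathcal P}$ and $\bar{\mathcal Q}$, so $(R\mathcal Q,R\mathcal P)$ is an $\epsilon$-perturbation. The sequence $(R\mathbf y_t,R\mathbf x_{t+1})$ is a run of Algorithm 1 on this pair, with the regular step-sizes $(\eta_{t,\mathcal Q},\eta_{t+1,\mathcal P})$. Thus, the first two coordinates of $\mathbf y_t$ are infinitely often within distance $39$ of $(L,L)$. Finally, $\mathbf x_t-\mathbf y_t\to\mathbf 0$. ■

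The accumulation points of $\mathbf x_t$ lie in $\mathcal P\cap\mathcal Q$ and form a set of diameter at least $2\sqrt2L-80$. The diameter of $\mathcal P\cap\mathcal Q$ is at most $2\sqrt2L+\mathcal O(\sqrt d)$. For fixed $d$, the ratio of the two diameters tends to one as $L\to\infty$.

## 5 Non-convergence of `ALM` with line-search

By Proposition 3.2, line-search converges on all instances of Section 4. An example for line-search needs $\mathbf 0\notin\operatorname{int}(\mathcal P-\mathcal Q)$ and more than one solution.

**Example 5.1 (Two hinged triangles)** In $\mathbb R^3$, let $\mathbf e=e^{(1)}$, $\mathbf e_{\mathcal P}=(0,1,0)$, and $\mathbf e_{\mathcal Q}=(0,\frac35,\frac45)$, so that $c=\langle\mathbf e_{\mathcal P},\mathbf e_{\mathcal Q}\rangle=\frac35$. Let

$$\mathcal P=\operatorname{conv}(-\mathbf e,\ 13\mathbf e,\ \mathbf e_{\mathcal P}),\qquad\mathcal Q=\operatorname{conv}(-13\mathbf e,\ \mathbf e,\ \mathbf e_{\mathcal Q}).$$

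Then $\mathcal P\cap\mathcal Q=[-\mathbf e,\mathbf e]$.

We write $\mathbf x=a\mathbf e+p\mathbf e_{\mathcal P}$ and $\mathbf y=b\mathbf e+q\mathbf e_{\mathcal Q}$, and define

$$\theta=a-b,\qquad\alpha=p-cq,\qquad\beta=q-cp,\qquad\rho=\max\{p,q\}.$$

The first oracle compares the values $-\theta,13\theta,\alpha$ at the three vertices of $\mathcal P$. The second compares the values $13\theta,-\theta,\beta$ at those of $\mathcal Q$. Thus, if $\alpha>0$ and $\theta>0$, then $\mathbf x$ moves toward $-\mathbf e$. If $\beta>0$, then $\mathbf y$ moves toward $-13\mathbf e$ when $\theta<0$, toward $\mathbf e$ when $\theta>0$, and toward either of them when $\theta=0$.

Let $U=1+a$ and $V=13+b$, and let primes denote values after a step. Provided that $\gamma\in\,]0,1[$, line-search toward $-\mathbf e$ and toward $-13\mathbf e$ gives, respectively,

$$\gamma=\frac{\theta U+p\alpha}{U^2+p^2},\qquad p'=(1-\gamma)p,\qquad\theta'=-\frac{p\alpha'}U,\tag{13}$$

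$$\gamma=\frac{-\theta V+q\beta}{V^2+q^2},\qquad q'=(1-\gamma)q,\qquad\theta'=\frac{q\beta'}V.\tag{14}$$

The last identity in each line says that the new difference $\mathbf x-\mathbf y$ is orthogonal to the step.

The isometry that negates $\mathbf e$ and swaps $\mathbf e_{\mathcal P}$ with $\mathbf e_{\mathcal Q}$ exchanges the two triangles. It maps a state $(a,p,b,q)$ to its *mirror image* $(-b,q,-a,p)$, in which the two blocks change roles. This preserves $\theta$ and swaps $\alpha$ with $\beta$.

Define

$$g(a)=\frac{1+a}{13+a},\qquad F(s)=\frac{52-23s}{79+4s},\qquad\text{so that}\qquad g(-F(s))=c^2g(s).$$

We have $F(\frac12)=\frac12$ and $|F'|<\frac13$ on $[0.4,0.6]$. The *target* of a state is the number $s$ with $g(-s)=c\frac qpg(a)$.

Fix a small absolute constant $\rho_0>0$. A *launch state* is a state in which $\mathbf x$ is about to move toward $-\mathbf e$ and

$$0<q\le p\le\rho_0,\qquad\beta\ge-p^3/10,\qquad0\le\theta\le3p^2,\qquad|a|\le0.6,\qquad s\in[0.41,0.59].$$

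All implied constants in the next lemma are absolute.

**Lemma 5.2 (One sweep)** *Let $\rho_0$ be sufficiently small, and consider a launch state with target $s$ and $\rho=\rho_*$. Then $\mathbf x$ and $\mathbf y$ move alternately toward $-\mathbf e$ and $-13\mathbf e$ for finitely many steps, the last of which moves $\mathbf x$. At that time, $a=-s+\mathcal O(\rho_*^2)$, and the mirror image is a launch state with target $F(s)+\mathcal O(\rho_*^2)$.*

*Throughout the sweep, $p,q=\Theta(\rho)$, $\theta=\mathcal O(\rho^2)$, and all step-sizes are $\mathcal O(\rho^2)$. The step-sizes of $\mathbf x$ are $\Omega(\rho\alpha)$ with $\alpha>0$, and those of $\mathbf y$ are $\Omega(\rho\beta)$ with $\beta>0$.*

**Proof** We first assume that $|a|,|b|\le0.65$, so that $U\in[0.35,1.65]$ and $V\in[12,14]$. Step 2 justifies this assumption. Let $k=c(1-c^2)=0.384$.

*Step 1: the direction is kept.* We show by induction that before each step of $\mathbf x$ in the sweep,

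$$\alpha>0,\qquad\beta\ge-\rho^3/10,\qquad0\le\theta\le3\rho^2.\tag{15}$$

This holds at launch, and it implies $p,q=\Theta(\rho)$. By (13) and (14), the step of $\mathbf x$ and a subsequent step of $\mathbf y$ toward $-13\mathbf e$ have step-sizes $\mathcal O(\rho^2)$. They change $\alpha$ and $\beta$ by $\mathcal O(\rho^3)$.

We claim that $\beta>0$ after each of these two steps. This is clear if $\beta>\rho^2$. Otherwise, $\rho=p$, $q=c\rho+\mathcal O(\rho^2)$, and $\alpha=(1-c^2)\rho+\mathcal O(\rho^2)$. By (13), the step of $\mathbf x$ raises $\beta$ by at least $k\rho^3/U^2-\mathcal O(\rho^4)$. It leaves $-\theta=(1-c^2)\rho^2/U+\mathcal O(\rho^3)$. By (14), the step of $\mathbf y$ then lowers $\beta$ by $k\rho^3/(UV)+\mathcal O(\rho^4)$. The claim follows from

$$\frac kU\Big(\frac1U-\frac1V\Big)\ge\frac{0.384}{1.65}\Big(\frac1{1.65}-\frac1{12}\Big)>0.12>\frac1{10}.$$

After the step of $\mathbf x$, the sign of $\theta$ is opposite to that of $\alpha$. Hence, $\mathbf y$ moves toward $-13\mathbf e$ if $\alpha>0$, and toward $\mathbf e$ if $\alpha<0$. If $\alpha=0$, either can happen. We end the sweep when the oracle returns $\mathbf e$.

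If the sweep continues, the step of $\mathbf y$ strictly raises $\alpha$. By (14), it also leaves $0<\theta\le3\rho^2$. Thus, (15) is restored, and $\mathbf x$ again moves toward $-\mathbf e$. The bounds on the step-sizes follow from (13) and (14).

*Step 2: the turning point.* Both points move along straight lines, so $p/(1+a)$ and $q/(13+b)$ are constant during the sweep. Since $b=a+\mathcal O(\rho_*^2)$, the definition of $s$ gives

$$\frac pq=c\,\frac{g(a)}{g(-s)}\big(1+\mathcal O(\rho_*^2)\big).$$

Throughout the sweep, $p/q\ge c-\mathcal O(\rho_*^2)$, and therefore $a\ge-s-\mathcal O(\rho_*^2)$. As $a$ and $b$ decrease in steps of size $\mathcal O(\rho_*^2)$, they never leave $[-0.65,0.65]$.

In particular, $\rho$ is bounded away from zero during the sweep. Since $\alpha+\beta=(1-c)(p+q)$, every two consecutive steps lower $p+q$ by $\Omega(\rho^3)$. So the sweep is finite. At its end, $p/q=c+\mathcal O(\rho_*^2)$, which gives $a=-s+\mathcal O(\rho_*^2)$.

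*Step 3: the overshoot.* At launch, $\alpha\ge0.4\rho$, so the last step of $\mathbf x$ is preceded by a step of $\mathbf y$ in the same sweep. Before this last step, we have $0<\alpha=\mathcal O(\rho^3)$ and $\rho=q$. By (14), $\theta=(1-c^2)\rho^2/V+\mathcal O(\rho^4)$. By (13),

$$0\ge\alpha'>-\gamma p\ge-\frac{k\rho^3}{UV}-\mathcal O(\rho^5)\ge-\frac{\rho^3}{10},$$

because $k/(0.35\cdot12)<0.092$. Moreover, $0\le\theta'=\mathcal O(\rho^4)$.

The mirror image has first coordinate $-b=s+\mathcal O(\rho_*^2)$. Its target $\tilde s$ satisfies $g(-\tilde s)=c^2g(s)+\mathcal O(\rho_*^2)$, so $\tilde s=F(s)+\mathcal O(\rho_*^2)$. As $F(s)\in[0.47,0.53]$, the mirror image is a launch state. ■

**Theorem 5.3** *Let $\mathcal P$ and $\mathcal Q$ be as in Example 5.1. There is $\rho_0>0$ such that the following holds for every starting point in the nonempty relatively open subset of $\mathcal P\times\mathcal Q$ given by*

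$$0<b<a<p^2,\qquad q<p<\min\{1.01q,\ \rho_0\}.$$

*The iterates of Algorithm 1 with line-search satisfy $h_t=\Theta(1/t)$. The set of accumulation points of $\mathbf x_t$, and that of $\mathbf y_t$, is exactly the segment $[-\frac12\mathbf e,\frac12\mathbf e]$.*

**Proof** The starting point has target $s_0\in[0.419,0.426]+\mathcal O(\rho_0^2)$, so it is a launch state. By Lemma 5.2 and symmetry, the run is an infinite sequence of sweeps in alternating directions.

A step of one block increases the quantity $\alpha$ or $\beta$ that belongs to the other block, and $\alpha+\beta=(1-c)(p+q)$. The step-size bounds in Lemma 5.2 therefore show that each iteration lowers $p+q$ by $\Theta(\rho^3)$. Thus, $(p+q)^{-2}$ grows by $\Theta(1)$ per iteration, and $\rho=\Theta(t^{-1/2})$. It follows that

$$h_t=\tfrac12\big(\theta^2+p^2+q^2-2cpq\big)=\Theta(\rho^2)=\Theta(1/t).$$

The targets of successive sweeps satisfy $s_{j+1}=F(s_j)+o(1)$. Since $F$ is a contraction with fixed point $\frac12$, we obtain $s_j\to\frac12$. Hence, $a$ moves monotonically between turning points that tend alternately to $-\frac12$ and $\frac12$, in steps that tend to zero. As $p,q,\theta\to0$, this proves the claim. ■

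The rate $1/t$ itself is the familiar zigzagging effect (Canon and Cullum, 1968). The new feature is that the two points travel together and reverse their direction infinitely often.

**Remark 5.4 (Disjoint sets)** Replacing $(\mathcal P,\mathcal Q)$ by $(\mathcal P\times\{1\},\mathcal Q\times\{0\})$ changes neither the oracle answers, nor the step-sizes, nor $h_t$. Thus, the non-convergence in Theorems 4.1, 4.6, and 5.3 also occurs for disjoint polytopes with parallel optimal faces, in one more dimension. This is the case set aside before Theorem 5.14 of Kim (2023).

## 6 Discussion

Our examples limit how far the results of Kim (2023) extend to non-unique solutions. The primal gap can still decay at the accelerated rate $\mathcal O(1/t^2)$, and every accumulation point is then a solution. However, the iterates need not converge, in contrast to those of alternating projections.

The two step-size families fail in different ways. For open-loop step-sizes, the failure occurs on an open set of overlapping polytopes, and no regular rule or choice of starting point avoids it. For line-search, overlapping interiors guarantee convergence, and the failure appears when the sets touch along a segment.

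We have not decided whether open-loop `ALM` can fail to converge from an open set of starting points on smooth strongly convex sets in dimension $d\ge2$. It also remains open whether line-search can fail on two polygons in the plane.

## References

Francis Bach, Simon Lacoste-Julien, and Guillaume Obozinski. On the equivalence between herding and conditional gradient algorithms. In *International Conference on Machine Learning*, 2012.

Amir Beck and Marc Teboulle. A conditional gradient method with linear rate of convergence for solving convex linear systems. *Mathematical Methods of Operations Research*, 59:235–247, 2004.

Amir Beck, Edouard Pauwels, and Shoham Sabach. The cyclic block conditional gradient method for convex optimization problems. *SIAM Journal on Optimization*, 25(4):2024–2049, 2015.

Jérôme Bolte and Edouard Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

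Jérôme Bolte, Cyrille W. Combettes, and Edouard Pauwels. The iterates of the Frank-Wolfe algorithm may not converge. arXiv:2202.08711, 2022.

Gábor Braun, Sebastian Pokutta, and Robert Weismantel. Alternating linear minimization: Revisiting von Neumann's alternating projections. arXiv:2212.02933, 2023.

M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. *SIAM Journal on Control*, 6(4):509–516, 1968.

Yutian Chen, Max Welling, and Alex Smola. Super-samples from kernel herding. In *Uncertainty in Artificial Intelligence*, 2010.

Ward Cheney and Allen A. Goldstein. Proximity maps for convex sets. *Proceedings of the American Mathematical Society*, 10(3):448–450, 1959.

Jacques Guélat and Patrice Marcotte. Some comments on Wolfe's 'away step'. *Mathematical Programming*, 35(1):110–119, 1986.

Jannis Halbey, Daniel Deza, Max Zimmer, Christophe Roux, Bartolomeo Stellato, and Sebastian Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

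Garam Kim. *Beyond Alternating Projections: Accelerated Alternating Linear Minimizations*. Master's thesis, Technische Universität Berlin, 2023.

Sebastian Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.

Elias Wirth, Thomas Kerdreux, and Sebastian Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. In *International Conference on Artificial Intelligence and Statistics*, pages 77–100, 2023.
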